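\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\trans}{\mathsf{T}}

\title{Ray Queries for a Short Proof of Jet Identifiability\\ at Branching Junctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Where $s$ curves meet in $\R^D$, the first small-noise correction $G$ of the score mixes the curvatures and log-density slopes of all branches. Zhao and Ni proved that, for known tangent directions and weights, $G$ determines these $sD$ parameters and exactly $sD$ scalar observations are needed. A second-order center error costs $D$ more, unless the tangent measure is a uniform line. Their proof deconvolves a tempered distribution and tests it in tubes around the rays. We prove the same statements by evaluating the field. Far along the $j$th ray, $G(tv_j)=a_jv_j+\frac12(1+t^2)k_j+o(1)$, so the slope $a_j$ and curvature $k_j$ can be read from the tangential and normal parts of one vector. One further value, at the vertex, gives the center error. Gaussian moments and a tail bound replace distributions, Fourier transforms, and test functions. The proof also names the query points, and it uses the fewest possible: one per ray, and one for the center.
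\end{abstract}

\section{Introduction}

The score of a Gaussian-smoothed measure records the local shape of its support. At a junction of curves, its leading term sees the direction $v_j$ and weight $w_j$ of each branch. The next term sees the \emph{branch jet}, which consists of the log-density slope $a_j$ and the curvature vector $k_j\perp v_j$. At noise level $\sigma$, the normalized score is
\[
F_\sigma=F_0+\sigma G+O(\sigma^{1+\alpha}),
\]
and every jet enters linearly into the single field $G$. The inverse problem is to separate them again.

Zhao and Ni \cite{zn} solved this problem. Their main result has three parts \cite[Theorems 4.1, 4.2, and 5.3]{zn}. First, $G$ determines all jets whenever the directions are distinct. Second, $sD$ scalar components of $G$ suffice, and no fixed continuous scheme can use fewer. Third, a center misplaced by $\sigma^2b$ can be recovered together with the jets from $(s+1)D$ components, with one symmetric exception.

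All three parts can be proved by choosing where to look. A point $tv_j$ with $t$ large is far from the vertex and from every other ray. The Gaussian kernel there sees a single full line, for which the integrals are explicit:
\begin{equation}
G(tv_j)=a_jv_j+\frac{1+t^2}{2}\,k_j+o(1).
\label{eq:intro}
\end{equation}
A center error adds a bounded normal vector to this expression. It affects neither the tangential part nor the coefficient of $t^2$, so the jets are read off as before. The value at the vertex then determines $b$.

\paragraph{Contributions.}
\begin{enumerate}
\item One elementary estimate, \eqref{eq:intro}, proves jet identifiability under the hypotheses of \cite{zn} and gives an inversion formula.
\item The same formula holds with an imperfect center. The exceptional junction appears as the equality case of a sum of squares.
\item The sharp counts are attained at the explicit points $tv_1,\ldots,tv_s$ and $0$, for all but finitely many $t>0$. The argument of \cite{zn} does not locate its queries and allows a different point for each scalar.
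\end{enumerate}

\paragraph{Comparison.}
The table lists what replaces each step of \cite[Appendices B--D]{zn}, the only earlier proof we know. Passing to the far field of a ray is an idea already used for first-order geometry by Sarkar and Baichoo \cite{sb}; see Section~\ref{sec:related}.

\begin{center}
\small
\begin{tabular}{p{0.22\linewidth}p{0.46\linewidth}p{0.21\linewidth}}
\toprule
Step & Zhao and Ni & This paper\\
\midrule
Isolate a branch & Integrate $G=0$, build a tempered distribution, deconvolve by Fourier transform, localize to a tube & Evaluate at $tv_j$\\
Separate $a_j$ from $k_j$ & Use two families of test functions & Project orthogonally\\
Recover the center & Deconvolve again, use a third family of tests, compute an endpoint atom & Evaluate at $0$\\
Find finite queries & Prove existence by duality & Reuse these points\\
\bottomrule
\end{tabular}
\end{center}

Appendices~\ref{app:ray}--\ref{app:center} contain the whole proof. Appendix~\ref{app:expansion} rederives the forward expansion, so that no result of \cite{zn} is assumed anywhere.

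\section{Model and Response Fields}
\label{sec:model}

We use the model of \cite{zn}. Fix distinct unit vectors $v_1,\ldots,v_s\in\R^D$ and weights $w_j>0$. Scores are unchanged when a measure is multiplied by a constant, so we take $\sum_jw_j=1$. Let
\[
\mu=\sum_{j=1}^s(\gamma_j)_\#\bigl(\rho_j(r)\dd r\bigr)+\mu_{\mathrm{far}},
\]
where $\mu_{\mathrm{far}}$ is finite and vanishes near the center $x_0$. Each branch $\gamma_j:[0,r_0]\to\R^D$ has unit speed and meets $x_0$ only at $r=0$. For some $0<\alpha\le1$, uniformly in $r$,
\begin{equation}
\gamma_j(r)=x_0+rv_j+\tfrac12r^2k_j+O(r^{2+\alpha}),
\qquad
\rho_j(r)=w_j(1+a_jr)+O(r^{1+\alpha}),
\label{eq:model}
\end{equation}
with $a_j\in\R$ and $k_j\perp v_j$. The tangent measure $\nu_0$ puts density $w_j$ on the ray $\{uv_j:u\ge0\}$.

The fields to be inverted are built from two integrals:
\begin{align}
Q_0(z)&=\sum_{j=1}^sw_j\int_0^\infty e^{-\norm{z-uv_j}^2/2}\dd u,
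\label{eq:Q0}\\
Q_1(z)&=\sum_{j=1}^sw_j\int_0^\infty\Bigl(a_ju+\tfrac12u^2\ip{k_j}{z}\Bigr)e^{-\norm{z-uv_j}^2/2}\dd u.
\label{eq:Q1}
\end{align}
For a fixed scale ratio $\lambda>1$ and a center bias $b\in\R^D$, set
\begin{equation}
F_0=\nabla\log Q_0,
\qquad
G=\nabla(Q_1/Q_0),
\qquad
H=G-\lambda^{-1}(\nabla F_0)\,b.
\label{eq:fields}
\end{equation}
Differencing the score across two noise levels reveals $G$ when the center is exact and $H$ when it is biased (Section~\ref{sec:finite}).

Since $k_j\perp v_j$, each jet can be stored as one vector
\[
\theta_j=a_jv_j+k_j\in\R^D.
\]
Its parts are $a_j=\ip{v_j}{\theta_j}$ and $k_j=P_j\theta_j$, where $P_j=I-v_jv_j^\trans$. The directions and weights are known. The unknowns are $\theta=(\theta_1,\ldots,\theta_s)\in\R^{sD}$ and possibly $b$. The field $G$ is linear in $\theta$, and $H$ is linear in $(\theta,b)$.

\section{Why One Branch Dominates Along Its Ray}

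Finitely many distinct directions always admit a number $\delta\in(0,1]$ such that $\ip{v_i}{v_j}\le1-\delta$ for $i\ne j$. No lower bound on $\delta$ is assumed.

\begin{lemma}[Response along a ray]
\label{lem:ray}
For each $j$, as $t\to\infty$,
\[
G(tv_j)=a_jv_j+\frac{1+t^2}{2}\,k_j+O(e^{-\delta t^2/4}),
\qquad
\nabla F_0(tv_j)=-P_j+O(e^{-\delta t^2/4}).
\]
\end{lemma}

The vector $a_jv_j+k_j/2$ is the limiting score on a smooth curve. The extra $t^2k_j/2$ pulls the query toward the branch, which has bent away from its tangent.

The proof extends ray $j$ to a full line and deletes the others. The formulas are then exact, and the two changes cost only a Gaussian tail. Appendix~\ref{app:ray} has the calculation.

\section{Reading Off Branch Jets}

It remains to undo the factor $(1+t^2)/2$ in the normal directions. Put
\[
R_{j,t}=v_jv_j^\trans+\frac{2}{1+t^2}\,P_j.
\]

\begin{theorem}[Explicit jet inversion]
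\label{thm:jets}
For any distinct directions and positive weights,
\begin{equation}
\theta_j=\lim_{t\to\infty}R_{j,t}\,G(tv_j),
\qquad j=1,\ldots,s.
\label{eq:inversion}
\end{equation}
In particular, $\theta\mapsto G$ is injective on $\R^{sD}$.
\end{theorem}

Each branch is recovered on its own ray, by a formula that involves neither the weights nor the other directions.

\begin{theorem}[One query per ray]
\label{thm:queries}
For all $t$ above a threshold depending only on the directions and weights, the $sD$ coordinates of $G(tv_1),\ldots,G(tv_s)$ determine $\theta$. No fixed continuous scheme with fewer than $sD$ scalar outputs determines $\theta$ on a nonempty open subset of $\R^{sD}$.
\end{theorem}

As in \cite{zn}, a fixed continuous scheme with $M$ outputs is a continuous map from the unknowns to $\R^M$. A location supplies $D$ scalars, so $s$ is also the least possible number of fixed locations.

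Sufficiency holds because a square matrix close to the identity is invertible. Necessity is a statement about dimension and does not involve the junction. Appendix~\ref{app:jets} proves both theorems.

\section{Reading Off the Center Error}

Now suppose that only $H$ is available. The rays will again give the jets, and the vertex will give $b$ through the matrix
\begin{equation}
S=\sum_{j=1}^sw_jP_j+\frac2\pi\,\bar v\bar v^\trans,
\qquad
\bar v=\sum_{j=1}^sw_jv_j.
\label{eq:S}
\end{equation}

\begin{theorem}[One more query for the center]
\label{thm:center}
Formula \eqref{eq:inversion} remains true with $H$ in place of $G$. Suppose in addition that no nonzero translation preserves $\nu_0$. Then $S$ is invertible and
\begin{equation}
b=\lambda S^{-1}\bigl(H(0)-G(0)\bigr),
\label{eq:b}
\end{equation}
so $(\theta,b)\mapsto H$ is injective. For all $t$ above a threshold independent of $(\theta,b)$, the $(s+1)D$ coordinates of $H(tv_1),\ldots,H(tv_s),H(0)$ determine $(\theta,b)$. No fixed continuous scheme with fewer scalar outputs does so on a nonempty open set.
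\end{theorem}

Recovery is triangular: the jets come first, they determine $G(0)$, and \eqref{eq:b} then gives the bias.

The proof computes $\nabla F_0(0)=-S$. The quadratic form of $S$ is a sum of squares, which degenerates only for two opposite rays of equal weight. Appendix~\ref{app:center} has the details.

\section{Bounded Queries and Finite Noise}
\label{sec:finite}

The three theorems concern the limiting fields. To connect them with scores, define
\[
\widetilde Q_\sigma(z)=\frac1\sigma\int e^{-\norm{z-(x-x_0)/\sigma}^2/2}\dd\mu(x).
\]
If $s_\sigma$ is the score of $\mu*N(0,\sigma^2I)$, the normalized score is
$F_\sigma(z)=\sigma s_\sigma(x_0+\sigma z)=\nabla\log\widetilde Q_\sigma(z)$.
The matched response of \cite{zn} about a provisional center $c_\sigma$ is
\[
\cD_\sigma(z)=\frac{\lambda\sigma s_{\lambda\sigma}(c_\sigma+\lambda\sigma z)-\sigma s_\sigma(c_\sigma+\sigma z)}{(\lambda-1)\sigma}.
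\]

\begin{proposition}[Forward expansion {\cite[Theorems 3.1 and 5.2]{zn}}]
\label{prop:expansion}
Let $\cQ\subset\R^D$ be compact and let $m\ge0$ be an integer. In $C^m(\cQ)$, as $\sigma\to0$,
\[
\widetilde Q_\sigma=Q_0+\sigma Q_1+O(\sigma^{1+\alpha}),
\qquad
F_\sigma=F_0+\sigma G+O(\sigma^{1+\alpha}).
\]
If $c_\sigma=x_0+\sigma^2b+O(\sigma^{2+\alpha})$, then $\cD_\sigma=H+O(\sigma^\alpha)$ uniformly on $\cQ$.
\end{proposition}

The expansion holds on bounded sets, so $t$ must be fixed before $\sigma$ tends to zero. Analyticity shows that $t$ need not be large.

\begin{corollary}[Almost any radius]
\label{cor:radius}
For all but finitely many $t>0$, the square linear system of Theorem~\ref{thm:queries} is invertible. So is that of Theorem~\ref{thm:center}, under its hypothesis on $\nu_0$. Fix such a $t$ and solve with $\cD_\sigma$ as data. With an exact center, $2s$ evaluations of the score vector give $\theta$ with error $O(\sigma^\alpha)$. With $c_\sigma$ as in Proposition~\ref{prop:expansion}, $2s+2$ evaluations give $(\theta,b)$ with error $O(\sigma^\alpha)$.
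\end{corollary}

Both statements are proved in Appendix~\ref{app:expansion}.

\section{Related Work}
\label{sec:related}

The model, the matched response, the identifiability statements, and the scalar counts are due to Zhao and Ni \cite{zn}. Their earlier paper recovers directions and weights from one noise level and contains the vertex Hessian formula that we rederive as $\nabla F_0(0)=-S$ \cite[Section 3]{zn0}. Brosse and Dalalyan \cite{bd} give forward expansions near boundaries and corners. The density and mean-curvature terms of the score near a smooth support, which underlie Lemma~\ref{lem:ray}, appear in \cite{bd,ss}.

Separating a finite mixture by a limit in which one component dominates is classical; see Teicher \cite{teicher}. The closest use is by Sarkar and Baichoo \cite[Section 4]{sb}, who look far along each arm of a junction to recover directions, weights, and supporting lines under an unknown blur. Curvature enters their analysis as a source of bias. We apply the far-field idea to the correction $G$, where it yields the jets and a minimal query set. The Borsuk--Ulam lower bound for nonadaptive continuous measurements is standard; see \cite{knu}, which also shows that adaptive continuous measurements can be far fewer.

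\section{Limitations and Conclusion}

\paragraph{Limitations.}
Directions and weights are supplied, as in the original theorems. We do not claim that ray queries are the best design under noise. Lemma~\ref{lem:ray} needs larger $t$ as rays approach or weights shrink, and the error constant in Corollary~\ref{cor:radius} depends on $t$. We have not determined whether exceptional positive radii occur. The lower bound for nonlinear schemes rests on a classical topological theorem, as it does in \cite{zn}, and we claim no simplification of that step. The calibration, perturbation, and sampling results of \cite{zn} are separate statements that we do not revisit.

\paragraph{Conclusion.}
The superposed correction separates along the tangent rays. On each ray its tangential part gives the density slope and its normal part gives the curvature, while the vertex gives the center error. The same evaluations prove identifiability and attain the sharp observation counts.

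\begin{thebibliography}{9}

\bibitem{borsuk}
K.~Borsuk.
Drei S\"atze \"uber die $n$-dimensionale euklidische Sph\"are.
\emph{Fundamenta Mathematicae}, 20:177--190, 1933.

\bibitem{bd}
N.~Brosse and A.~S. Dalalyan.
Boundary-layer asymptotics for Gaussian-smoothed singular measures.
arXiv:2607.04514, 2026.

\bibitem{knu}
D.~Krieg, E.~Novak, and M.~Ullrich.
How many continuous measurements are needed to learn a vector?
arXiv:2412.06468, 2024.

\bibitem{ss}
R.~Sakamoto and K.~Sakamoto.
The geometry of phase transitions in generative dynamics via projection caustics.
arXiv:2606.13191, 2026.

\bibitem{sb}
S.~Sarkar and S.~Baichoo.
Junction geometry survives an unidentifiable blur.
arXiv:2610.23912, 2026.

\bibitem{teicher}
H.~Teicher.
Identifiability of finite mixtures.
\emph{Annals of Mathematical Statistics}, 34(4):1265--1269, 1963.

\bibitem{zn}
Z.~Zhao and Q.~Ni.
Matched queries for curvature and density at branching junctions.
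arXiv:2609.01319, 2026.

\bibitem{zn0}
Z.~Zhao and Q.~Ni.
Recovering weighted tangent geometry from a single-scale score field.
arXiv:2608.22334, 2026.

\end{thebibliography}

\appendix

\section{Proof of the Ray Formula}
\label{app:ray}

In \eqref{eq:Q0} and \eqref{eq:Q1}, keep only branch $j$ and let $u$ range over all of $\R$. Call the results $\bar Q_0$ and $\bar Q_1$. With $\tau=\ip{v_j}{z}$, we have $\norm{z-uv_j}^2=\norm{P_jz}^2+(u-\tau)^2$. The law $N(\tau,1)$ has mean $\tau$ and second moment $1+\tau^2$, so
\[
\bar Q_0=\sqrt{2\pi}\,w_j\,e^{-\norm{P_jz}^2/2},
\qquad
\frac{\bar Q_1}{\bar Q_0}=a_j\tau+\frac{1+\tau^2}{2}\ip{k_j}{z}.
\]
At $z=tv_j$ we have $\tau=t$ and $\ip{k_j}{z}=0$. Hence, at that point,
\[
\nabla(\bar Q_1/\bar Q_0)=a_jv_j+\frac{1+t^2}{2}\,k_j,
\qquad
\nabla^2\log\bar Q_0=-P_j.
\]

It remains to remove the bars. The differences $Q_0-\bar Q_0$ and $Q_1-\bar Q_1$, and each of their partial derivatives, are finite sums of integrals
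\[
\int_0^\infty q(z,u)\,e^{-\norm{z-uv}^2/2}\dd u,
\]
where $q$ is a polynomial and $v$ is either $-v_j$ or some $v_i$ with $i\ne j$. For such $v$ and $t,u\ge0$,
\[
\norm{tv_j-uv}^2\ge t^2+u^2-2(1-\delta)tu\ge\delta(t^2+u^2).
\]
At $z=tv_j$, each integral is therefore bounded by a polynomial in $t$ times $e^{-\delta t^2/2}$. At the same point, $\bar Q_0$ equals the positive constant $\sqrt{2\pi}\,w_j$, while $\bar Q_1$ and the derivatives of both barred functions are polynomials in $t$. Replacing $Q_0,Q_1$ by $\bar Q_0,\bar Q_1$ in
\[
G=\frac{\nabla Q_1}{Q_0}-\frac{Q_1\nabla Q_0}{Q_0^2},
\qquad
\nabla F_0=\frac{\nabla^2Q_0}{Q_0}-\frac{\nabla Q_0\nabla Q_0^\trans}{Q_0^2}
\]
thus changes their values at $tv_j$ by $O(e^{-\delta t^2/4})$. This proves Lemma~\ref{lem:ray}.\qed

\section{Jet Identifiability and the Query Count}
\label{app:jets}

\begin{proof}[Proof of Theorem~\ref{thm:jets}]
The matrix $R_{j,t}$ sends $a_jv_j+\frac12(1+t^2)k_j$ to $\theta_j$ and has norm one for $t\ge1$. Apply it to the first formula of Lemma~\ref{lem:ray}.
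\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
The linear map $\theta\mapsto(R_{j,t}G(tv_j))_{j=1}^s$ on $\R^{sD}$ depends only on $t$, the directions, and the weights. By \eqref{eq:inversion}, applied to each basis vector, its matrix tends to the identity. It is therefore invertible for large $t$.

For necessity, let there be $p$ unknowns and $M<p$ outputs. Component evaluations are linear, so they have a nonzero kernel. For general continuous outputs, use the Borsuk--Ulam theorem \cite{borsuk}: a continuous map from a sphere in $\R^p$ to $\R^M$, with $M<p$, agrees at some pair of antipodal points. Every nonempty open subset of $\R^p$ contains a sphere, so the scheme is not injective there. Take $p=sD$.
\end{proof}

\section{Identifiability with a Center Error}
\label{app:center}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
Lemma~\ref{lem:ray} gives
\[
R_{j,t}H(tv_j)=\theta_j+\frac{2}{\lambda(1+t^2)}\,P_jb+o(1)\longrightarrow\theta_j.
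\]
So $H$ determines $\theta$, and hence $G$.

The integrals $\int_0^\infty u^ne^{-u^2/2}\dd u$ for $n=0,1,2$ equal $\sqrt{\pi/2}$, $1$, and $\sqrt{\pi/2}$. Differentiating \eqref{eq:Q0} at the origin therefore gives
\[
Q_0(0)=\sqrt{\pi/2},
\qquad
\nabla Q_0(0)=\bar v,
\qquad
\nabla^2Q_0(0)=-\sqrt{\pi/2}\,\sum_jw_jP_j.
\]
Thus $\nabla F_0(0)=-S$ and $H(0)=G(0)+\lambda^{-1}Sb$. For a unit vector $e$,
\[
e^\trans Se=\sum_jw_j\norm{P_je}^2+\frac2\pi\Bigl(\sum_jw_j\ip{v_j}{e}\Bigr)^2.
\]
If this vanishes, every $v_j$ is $\pm e$, and the two signs carry equal weight. Then $\nu_0$ is uniform on the line $\R e$ and is preserved by translation by $e$, which is excluded. Hence $S$ is invertible, which proves \eqref{eq:b} and injectivity.

Finally, as $t\to\infty$, the linear map
\[
(\theta,b)\longmapsto\bigl((R_{j,t}H(tv_j))_{j=1}^s,\;H(0)\bigr)
\]
on $\R^{(s+1)D}$ tends to $(\theta,b)\mapsto(\theta,\,G(0)+\lambda^{-1}Sb)$. This limit is block triangular and invertible, so the map is invertible for large $t$. Necessity is the argument of Appendix~\ref{app:jets} with $p=(s+1)D$.
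\end{proof}

\section{Forward Expansion and Finite-Noise Recovery}
\label{app:expansion}

The preceding proofs do not use this appendix. The expansion follows the rescaling argument of \cite{zn}, with the density and the curve handled in a single Taylor step.

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
Put $g_j(r)=(\gamma_j(r)-x_0)/r$. By \eqref{eq:model},
\[
\bigl(\rho_j(r),g_j(r)\bigr)=(w_j,v_j)+r\bigl(w_ja_j,\tfrac12k_j\bigr)+O(r^{1+\alpha}).
\]
Shrink $r_0$ until this pair stays in the ball $U_j$ of radius $1/2$ about $(w_j,v_j)$. The discarded arcs are compact and miss $x_0$, so they can be added to $\mu_{\mathrm{far}}$.

Fix a multi-index $\beta$. For $z\in\cQ$ and $u\ge0$, let
\[
f_{z,u}(\rho,g)=\rho\,\partial_z^\beta e^{-\norm{z-ug}^2/2}.
\]
On $U_j$ we have $\norm g\ge1/2$, so $\norm{z-ug}^2\ge u^2/8-\norm z^2$. Hence $f_{z,u}$ and its first two derivatives in $(\rho,g)$ are $O(e^{-u^2/20})$ on $U_j$, uniformly in $z$. Apply Taylor's theorem at $(w_j,v_j)$ with $r=\sigma u\le r_0$. Since $k_j\perp v_j$ and $r^2=O(r^{1+\alpha})$,
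\begin{align*}
f_{z,u}\bigl(\rho_j(\sigma u),g_j(\sigma u)\bigr)
={}&\partial_z^\beta\Bigl\{w_j\Bigl[1+\sigma\bigl(a_ju+\tfrac12u^2\ip{k_j}{z}\bigr)\Bigr]e^{-\norm{z-uv_j}^2/2}\Bigr\}\\
&+O\bigl((\sigma u)^{1+\alpha}e^{-u^2/20}\bigr).
\end{align*}
The integral of the left side over $0\le u\le r_0/\sigma$ is the contribution of branch $j$ to $\partial^\beta\widetilde Q_\sigma(z)$. The error integrates to $O(\sigma^{1+\alpha})$. Extending the integral of the main term to infinity costs less than any power of $\sigma$. So does $\mu_{\mathrm{far}}$, because $\norm{z-(x-x_0)/\sigma}$ is at least a positive multiple of $1/\sigma$ on its support when $\sigma$ is small. Summing over $j$ gives the expansion of $\widetilde Q_\sigma$ in every $C^m(\cQ)$.

Since $Q_0>0$, we may write $\widetilde Q_\sigma=Q_0(1+h)$, with $h=\sigma Q_1/Q_0+O(\sigma^{1+\alpha})$ in $C^{m+1}(\cQ)$. Then, in $C^m(\cQ)$,
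\[
F_\sigma=F_0+\frac{\nabla h}{1+h}=F_0+\sigma G+O(\sigma^{1+\alpha}).
\]
Apply this on a compact neighborhood of $\cQ$. For $\ell\in\{1,\lambda\}$,
\begin{align*}
\ell\sigma s_{\ell\sigma}(c_\sigma+\ell\sigma z)
&=F_{\ell\sigma}\bigl(z+\sigma b/\ell+O(\sigma^{1+\alpha})\bigr)\\
&=F_0(z)+\frac\sigma\ell\nabla F_0(z)b+\ell\sigma G(z)+O(\sigma^{1+\alpha}).
\end{align*}
Subtracting the two cases and dividing by $(\lambda-1)\sigma$ gives $\cD_\sigma=H+O(\sigma^\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
Read the squared norms in \eqref{eq:Q0} and \eqref{eq:Q1} as polynomials in $z$. The integrals then converge locally uniformly on $\mathbb C^D$ and define entire functions. Since $Q_0>0$ on $\R^D$, the determinant of each square system is real analytic in $t\in\R$. It is nonzero for all $t$ beyond some $t_0$, so it has finitely many zeros in $[0,t_0]$. For any other fixed $t>0$, the inverse matrix does not depend on $\sigma$. It turns the $O(\sigma^\alpha)$ data error of Proposition~\ref{prop:expansion} into an $O(\sigma^\alpha)$ parameter error. Each value of $\cD_\sigma$ uses two evaluations of the score.
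\end{proof}

\end{document}
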